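\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Running sums in dual distributed optimization]{Convergence of the
running sums of a dual ascent algorithm on directed graphs with unbounded
delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Pang's dual ascent algorithm for directed graphs, each node keeps two
running sums in order to recover lost messages. We show that their ratio
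converges to the primal minimizer for arbitrary closed convex functions, with
no bound on delays or losses, no lower bound on the weights and no constraint
qualification. For Lipschitz functions, the error after $N$ rounds is
$O(N^{-1/4})$, which is sharp over general starting states. The iterates
themselves are less robust. For finite-valued functions, they converge in
weighted mean for all data and all fair schedules if and only if the sum of
the functions is strictly convex.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose the $n$ nodes of a directed graph $G=(V,E)$ wish to solve
\begin{equation}\label{eq:primal}
\min_{x\in\R^m}\ \sum_{i\in V}\Big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\Big].
\end{equation}
The closed convex function $f_i$ and the point $\bar x_i$ are known only to
node $i$. Messages travel along the edges, and may be late or lost. We write
$f=\sum_if_i$ and $\bar m=\frac1n\sum_i\bar x_i$, and we let $x^*$ be the
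minimizer. When all $f_i$ vanish, $x^*=\bar m$, and \eqref{eq:primal} is the
averaged consensus problem.

In the push-sum method for averaged consensus \cite{KDG03}, node $i$ holds a
vector $y_i$ and a weight $s_i$, passes shares of both to its out-neighbors,
and uses $x_i=y_i/s_i$ as its estimate. To cope with losses, the versions in
\cite{HVD16,BCS17} transmit the \emph{running sums} $\sigma_{i,y}$ and
$\sigma_{i,s}$ of all shares sent so far. One successful message then makes up
for all earlier failures on the same edge.

\subsection{Asynchronous algorithms for \eqref{eq:primal}}

Pang \cite{Pan18b} interpreted the algorithm of \cite{BCS17} as dual ascent,
and extended it to \eqref{eq:primal} by adding a step of Dykstra's type. His
convergence theorem \cite[Theorem 3.3]{Pan18b} assumes that every operation
recurs within a fixed number of iterations, that the weights $s_i$ are bounded
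away from zero, and that the dual iterates are bounded. In \cite{Pan18c}, which
is our starting point, he allowed the proximal step to be replaced by the
affine minorant step of \cite{Pan18a}. He then proved linear convergence for
smooth functions under assumptions of the first two kinds.

Related results also restrict the schedule. For averaged consensus, Olshevsky,
Paschalidis and Spiridonoff \cite{OPS18} allow the intervals between successful
transmissions to grow logarithmically. The optimization methods in
\cite{TSS18,SOP18} use running sums and assume bounded delays. The method in
\cite{SP24} handles smooth functions with local constraints, provided that a
quantity called the delay response is small. The methods in \cite{WLMJ23}
tolerate total asynchrony in the sense of \cite{BT89}, but they are for
undirected graphs and reach an approximate solution. One can impose a regular
schedule by making nodes wait for each other \cite{Awe85}, but this changes the
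algorithm. Without some regularity, even consensus iterations may fail
\cite[Chapter 7]{BT89}.

\subsection{Contributions of this paper}

We ask whether the algorithm of \cite{Pan18c} still computes $x^*$ when the
schedule is only \emph{fair}, meaning that everything sent is eventually
received. It does, but the answer has to be read from the running sums.

Theorem \ref{thm:sums} shows that
\[
\sigma_{i,y}/\sigma_{i,s}\to x^*\qquad\text{for every node }i
\]
under every fair schedule, whenever \eqref{eq:primal} is feasible. None of the
three assumptions of \cite{Pan18b} is needed, and dual optimizers need not
exist. The error after $N$ rounds of communication is $O(N^{-1/4})$ for
Lipschitz functions and $O(1/N)$ for averaged consensus, with constants that
do not depend on the schedule. To our knowledge, this is new even for averaged
consensus, where it recovers the average without the growth condition of
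\cite{OPS18}.

Theorem \ref{thm:iterates} determines when the usual estimates $x_i$ can be
trusted. Under Slater's condition, they converge in weighted mean for all
starts and all fair schedules exactly when $(x^*,f(x^*))$ is an extreme point
of the epigraph of $f$. Otherwise, on every graph, repeatedly disconnecting one
node can make its estimate oscillate forever.

Section \ref{sec:example} shows that the exponent $1/4$ in our bound cannot be
improved.

\section{Preliminaries: Algorithm description}

We describe the algorithm of \cite{Pan18c} in a form that keeps the shares in
transit separate. Let $\bar E=E\cup\{(i,i):i\in V\}$ and
$d_i=\deg_{\rm out}(i)+1$. As in \cite{Pan18c}, $V$ is partitioned into a set
$V_1$ of nodes that take proximal steps and a set $V_2$ of nodes that use
subgradients.

Each $e\in\bar E$ carries a finite queue of \emph{packets}. A packet $p$ has a
weight $s_p>0$ and a value $x_p\in\R^m$. The loop $(i,i)$ carries exactly one
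packet, which is the pair $(s_i,x_i)$ kept by node $i$. Node $i$ also keeps an
affine function $\ell_i\le f_i$, whose gradient $z_i$ is its dual variable.
With sums over all packets present, we require
\begin{equation}\label{eq:invariant}
\sum_ps_p=n\qquad\text{and}\qquad\sum_ps_px_p+\sum_{i\in V}z_i=n\bar m.
\end{equation}
Any such state may be used as a start. A start is \emph{standard} if the edges
in $E$ are empty and all $s_i$ equal $1$. The natural choice is then
$x_i=\bar x_i-z_i$.

\begin{alg}\label{alg:main}
(Main algorithm) Set $\sigma^0_{i,y}=0$ and $\sigma^0_{i,s}=0$ for all $i$. In
iteration $k=1,2,\dots$, one node $i=i_k$ is activated and performs the
following operations. Variables not mentioned keep their values.

\smallskip\noindent
\textbf{$B$ (Receive).} Remove the packet on $(i,i)$, together with an initial
segment, possibly empty, of every other queue entering $i$. Let $R^k$ be the
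set of removed packets, and put
\[
w^k=\sum_{p\in R^k}s_p,\qquad u^k=\frac1{w^k}\sum_{p\in R^k}s_px_p.
\]

\noindent
\textbf{$C$ (Dual step).} If $i\in V_1$, let $\phi=f_i$. If $i\in V_2$, choose
$v^k\in\partial f_i(u^k)$ and let
$\phi=\max\{\ell_i^{k-1},\,f_i(u^k)+\langle v^k,\cdot-u^k\rangle\}$. Put
\begin{gather*}
x^k=\argmin_x\ \phi(x)+\tfrac{w^k}2\big\|x-u^k-z_i^{k-1}/w^k\big\|^2,\\
z_i^k=z_i^{k-1}+w^k(u^k-x^k),\qquad
\ell_i^k=\phi(x^k)+\langle z_i^k,\cdot-x^k\rangle.
\end{gather*}

\noindent
\textbf{$A$ (Send).} Append a packet of weight $w^k/d_i$ and value $x^k$ to each
of the $d_i$ queues leaving $i$, including the loop. Add $w^k/d_i$ to
$\sigma_{i,s}$ and $w^kx^k/d_i$ to $\sigma_{i,y}$.
\end{alg}

\begin{rem}
(Algorithm \ref{alg:main} and \cite{Pan18c}) The variables $s_{(i,j)}$ and
$y_{(i,j)}$ of \cite{Pan18c} are the sums of $s_p$ and $s_px_p$ over the queue
on $(i,j)$. Receiving a pair of running sums removes all packets created up to
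the moment that pair was sent. An outdated pair is recognized by its smaller
$\sigma_{i,s}$ and is ignored. So initial segments describe lost, delayed and
reordered messages alike. We record each receipt at the receiver's next
activation. Our one convention on the order of operations is that a node
performs $C$ just before it performs $A$. The sign of $z_i$ follows
\cite{Pan18b}.
\end{rem}

\begin{rem}\label{rem:start}
(Starting with $z_i=0$) For $i\in V_1$, \cite{Pan18c} starts with $z_i=0$,
which need not be the gradient of a minorant of $f_i$. Operation $C$ at such a
node uses only $w^k$ and $w^ku^k+z_i^{k-1}$, so it is still well defined. Once
every node has been activated, the state has the required form. Since
$\sigma_{i,s}^k\to\infty$ by \eqref{eq:flow} below, the earlier terms do not
affect the limit of $\sigma_{i,y}^k/\sigma_{i,s}^k$.
\end{rem}

Algorithm \ref{alg:main} preserves \eqref{eq:invariant}. The optimality
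condition for $x^k$ reads $z_i^k\in\partial\phi(x^k)$, so
$\ell_i^k\le\phi\le f_i$. Moreover, for $i=i_k$,
\begin{equation}\label{eq:contact}
\ell_i^k(x^k)\ge
\begin{cases}
f_i(x^k)&\text{if }i\in V_1,\\
f_i(u^k)+\langle v^k,x^k-u^k\rangle&\text{if }i\in V_2.
\end{cases}
\end{equation}
Let $P^k$ be the set of packets present at time $k$, that is, after iteration
$k$. Define
\begin{gather*}
\zeta^k=w^k(u^k-x^k),\qquad
\hat x^k=\frac1n\sum_{p\in P^k}s_px_p=\bar m-\frac1n\sum_{i\in V}z_i^k,\\
\Gamma^k=\sum_{i\in V}\big[f_i(x^*)-\ell_i^k(x^*)\big]
+\sum_{p\in P^k}\frac{s_p}2\|x_p-x^*\|^2.
\end{gather*}
Every term of $\Gamma^k$ is nonnegative. This quantity is the duality gap of
\cite{Pan18c} with one coordinate for each packet. The next lemma is a version
of the monotonicity proved in \cite{Pan18b,Pan18c}, which goes back to
\cite{GM89}.

\begin{lem}\label{lem:decrease}
(Decrease of the gap) The numbers $\delta^k=\Gamma^{k-1}-\Gamma^k$ satisfy
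\[
w^k\|u^k-x^k\|^2\le\sum_{p\in R^k}s_p\|x_p-x^k\|^2\le2\delta^k.
\]
In particular, $\|\zeta^k\|\le\sqrt{2w^k\delta^k}$ and
$\sum_k\delta^k\le\Gamma^0$.
\end{lem}

\begin{proof}
The first inequality is Jensen's. With $i=i_k$, expanding the squares gives
\begin{align*}
\delta^k&=(\ell_i^k-\ell_i^{k-1})(x^*)+\langle\zeta^k,x^k-x^*\rangle
+\sum_{p\in R^k}\frac{s_p}2\|x_p-x^k\|^2\\
&=(\ell_i^k-\ell_i^{k-1})(x^k)+\sum_{p\in R^k}\frac{s_p}2\|x_p-x^k\|^2.
\end{align*}
Finally, $\ell_i^k(x^k)=\phi(x^k)\ge\ell_i^{k-1}(x^k)$.
\end{proof}

\section{Main results}

This section establishes the limit of the ratios
\begin{equation}\label{eq:ratio}
q_i^K:=\frac{\sigma^K_{i,y}}{\sigma^K_{i,s}}
=\frac{\sum_{k\le K,\,i_k=i}w^kx^k}{\sum_{k\le K,\,i_k=i}w^k},
\end{equation}
and then characterizes convergence of the iterates. The following is in force
throughout.

\begin{assumption}\label{assu}
The graph, the functions and the schedule are as follows.
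\begin{enumerate}
\item $G$ is strongly connected, has no loops, and has $n\ge2$ nodes.
\item The $f_i$ are closed, proper and convex, $\dom f\neq\emptyset$, and
$\dom f_i=\R^m$ for $i\in V_2$.
\item The schedule is fair: every packet is eventually removed.
\end{enumerate}
\end{assumption}

Applied to the loops, (3) says that every node is activated infinitely often.
We measure time in \emph{rounds}. Let $k_0=0$, and let $k_r$ be the first time
by which every queue has delivered a packet created in an iteration later than
$k_{r-1}$. Round $r$ is the set $I_r=\{k_{r-1}+1,\dots,k_r\}$. Each round is
finite, but there is no bound on its length. Put
$\Delta_r=\sum_{k\in I_r}\delta^k$. In estimates, $C$ denotes a positive
constant that depends only on $G$ and may change from line to line.

\subsection{Outline of proof}

Fix a run of Algorithm \ref{alg:main}. We follow a random particle through it,
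which we call a \emph{tracer}. The tracer starts in some packet. When its
packet is removed in iteration $k$, we say that it \emph{visits} node $i_k$ at
time $k$. It then moves to one of the $d_{i_k}$ new packets, chosen uniformly
and independently of the past. The randomness serves only the analysis.

The schedule decides when the tracer moves, but not where. Its route is the
simple random walk on $(V,\bar E)$. So there are $H<\infty$ and
$\theta\in(0,1)$, depending only on $G$, such that the following hold for every
starting packet.
\begin{itemize}
\item For each $e\in\bar E$, the expected number of visits up to and including
the first one that ends with a move onto $e$ is at most $H$.
\item The number $\nu$ of visits needed to see all nodes satisfies
\begin{equation}\label{eq:cover}
\Prob(\nu\ge h)\le C\theta^{2h}\qquad\text{for all }h\ge0.
\end{equation}
\end{itemize}
The \emph{weighted tracer from time $t$} starts in $p\in P^t$ with probability
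$s_p/n$. By induction, at each time $k\ge t$ it lies in $p\in P^k$ with
probability $s_p/n$. Hence it makes a visit at time $k>t$ with probability
$w^k/n$.

The proof has two parts. First, running sums deliver packets in order, so two
tracers on the same route cannot overtake each other. It follows that all
packets contribute to a given running sum at the same long-run rate per unit
of weight, even if they never mix. Thus $q_i^K$ is close to a time average of
the global mean $\hat x^k$ (Lemmas \ref{lem:overtake} and \ref{lem:average}).
Second, a tracer meets every $f_j$ within a few rounds. If the gap decreases
little during those rounds, then its value nearly satisfies
$n(\bar m-\hat x^k)\in\partial f(x)$. Different tracers may have different
values. But the solutions $x$ of this inclusion form a convex set, so in the
limit their mean solves it too, and must be $x^*$ (Lemmas \ref{lem:tour} and
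\ref{lem:limit}).

Reading weights as the law of a nonhomogeneous Markov chain is classical
\cite{Bla45,Son08}, and monotonicity arguments for first-in-first-out networks
are familiar in queueing theory \cite{BF94}. Our treatment of unbounded dual
variables follows the idea in \cite{BD86,GM89} of balancing their growth
against a square summable sequence. Here that sequence is
\[
\epsilon_r=\sum_{l\ge0}\theta^l\sqrt{\Delta_{r+l}}.
\]
Minkowski's inequality and Lemma \ref{lem:decrease} give
\begin{equation}\label{eq:eps}
\sum_{r\ge1}\epsilon_r^2\le(1-\theta)^{-2}\,\Gamma^0.
\end{equation}

\subsection{The proof}

We first show that a round moves a bounded amount of weight, however many
iterations it contains.

\begin{lem}\label{lem:rounds}
(Visits in a round) A tracer started by time $k_{r-1}$ makes at least one visit
in round $r$. Any tracer makes at most $H+1$ visits in round $r$ in
expectation. Moreover, for all $r\ge1$, $i\in V$ and $N\ge n$,
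\begin{equation}\label{eq:flow}
\sum_{k\in I_r}w^k\le C,\qquad
\sum_{k\in I_r}\|\zeta^k\|\le C\sqrt{\Delta_r},\qquad
\sigma_{i,s}^{k_N}\ge N/C.
\end{equation}
\end{lem}

\begin{proof}
Packets leave each queue in order, so every packet in $P^{k_{r-1}}$ is removed
in round $r$. This proves the first claim. By the minimality of $k_r$, there is
an $e\in\bar E$ such that no packet created on $e$ in round $r$ is removed
before iteration $k_r$. After moving onto $e$ in round $r$, a tracer makes at
most one more visit in that round. This proves the second claim.

For the weighted tracer from time $0$, the second claim reads
$\sum_{k\in I_r}w^k\le n(H+1)$. Lemma \ref{lem:decrease} and the
Cauchy--Schwarz inequality then give the middle bound in \eqref{eq:flow}. The
same tracer makes at least $N$ visits by time $k_N$, and each block of $n$
consecutive visits includes node $i$ with probability at least $n^{-n}$. Its
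expected number of visits to $i$ by time $k_N$ is $d_i\sigma_{i,s}^{k_N}/n$,
which is therefore at least $\lfloor N/n\rfloor n^{-n}$.
\end{proof}

For the next two lemmas, fix a node $i$ and a time $K$. Let $U(p)$ be the
expected number of visits to $i$ at times $k\le K$ by a tracer started in the
packet $p$. All packets in $R^k$ have the same value of $U$, which we denote by
$W(k)$.

\begin{lem}\label{lem:overtake}
(No overtaking) If $p,p'\in P^t$ for some $t$, then $|U(p)-U(p')|\le(H+1)^2$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:monotone}
W(k)\ge W(k')\qquad\text{whenever }k\le k'\text{ and }i_k=i_{k'}.
\end{equation}
Start one tracer in $R^k$ and another in $R^{k'}$, and let them choose the same
sequence of edges. Their $h$th visits are to the same node. If the first tracer
enters an edge no later than the second, then it leaves that edge no later. By
induction, its $h$th visit is no later than that of the second, for every $h$.
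This proves \eqref{eq:monotone}.

Let $a$ be the first activation of $i$ after time $t$. For an activation
$b\ge a$ of $i$, let $\rho(b)$ be the number of rounds that meet
$\{t+1,\dots,b\}$. By Lemma \ref{lem:rounds}, a tracer started in $R^a$ makes at
most $(H+1)\rho(b)$ visits before time $b$ in expectation. If $b'$ is the time
of its first visit to $i$ from time $b$ onward, then $W(b')\le W(b)$ by
\eqref{eq:monotone}. The Markov property gives
\begin{equation}\label{eq:sandwich}
W(b)\le W(a)\le W(b)+(H+1)\rho(b).
\end{equation}

Now start a tracer in $p\in P^t$. Suppose its first visit to $i$ is its $h$th
visit and occurs at time $\tau$. Then $U(p)=\E W(\tau)$ and $\E h\le H$. Also
$\rho(\tau)\le h+1$ by Lemma \ref{lem:rounds}. Putting $b=\tau$ in
\eqref{eq:sandwich} and taking expectations, we get
\[
W(a)-(H+1)^2\le U(p)\le W(a).
\]
The same bounds hold for $p'$.
\end{proof}

\begin{lem}\label{lem:average}
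(Running sums follow the global mean) We have
\[
\Big\|\sum_{k\le K,\,i_k=i}w^k(x^k-\hat x^k)\Big\|
\le(H+1)^2\Big(\sqrt{2n\Gamma^0}+\sum_{k\le K}\|\zeta^k\|\Big).
\]
\end{lem}

\begin{proof}
For $1\le k\le K$, let $c_k=1$ if $i_k=i$ and $c_k=0$ otherwise. The average of
$U$ over the packets created in iteration $k$ is $W(k)-c_k$. So the quantities
\[
S^k=\sum_{p\in P^k}s_pU(p),\qquad Y^k=\sum_{p\in P^k}s_pU(p)x_p
\]
satisfy
\[
S^{k-1}-S^k=c_kw^k,\qquad Y^{k-1}-Y^k=c_kw^kx^k+W(k)\zeta^k.
\]
Let $\Phi^k=Y^k-S^k\hat x^k$. Since $\hat x^{k-1}=\hat x^k+\zeta^k/n$,
\begin{equation}\label{eq:telescope}
\Phi^{k-1}-\Phi^k=c_kw^k(x^k-\hat x^k)+\big(W(k)-S^{k-1}/n\big)\zeta^k.
\end{equation}
Here $W(k)$ is a value of $U$ on $P^{k-1}$, and $S^{k-1}/n$ is an average of
such values. By Lemma \ref{lem:overtake}, they differ by at most $(H+1)^2$. In
the same way,
\[
\|\Phi^0\|=\Big\|\sum_{p\in P^0}s_p\big(U(p)-S^0/n\big)(x_p-x^*)\Big\|
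\le(H+1)^2\sqrt{2n\Gamma^0}.
\]
Finally $\Phi^K=0$, because $U$ vanishes on $P^K$. Summing
\eqref{eq:telescope} gives the result.
\end{proof}

We turn to the second part of the proof. Let $t\in I_r$, and consider the
weighted tracer from time $t$. Let $X$ be the value of its starting packet, so
that
\begin{equation}\label{eq:moments}
\E X=\hat x^t,\qquad\E\|X-x^*\|^2\le2\Gamma^0/n.
\end{equation}
Let $\tau_j$ be the time of its first visit to node $j$, and put
\[
D=\sum_{j\in V}\big(\|x^{\tau_j}-X\|+\|x^{\tau_j}-u^{\tau_j}\|\big),\qquad
D'=\sum_{j\in V}\|z_j^{\tau_j}-z_j^t\|.
\]

\begin{lem}\label{lem:tour}
(One tour of the graph) We have $\E D\le C\epsilon_r$ and
$\E[D'\mid X]\le C\epsilon_r$. Along every trajectory of the tracer, and for
every $y\in\dom f$,
\begin{equation}\label{eq:tour}
f(y)\ge\sum_{j\in V}\ell_j^{\tau_j}(x^{\tau_j})
+n\langle\bar m-\hat x^t,y-X\rangle-D\max_j\|z_j^{\tau_j}\|-D'\|y-X\|.
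\end{equation}
\end{lem}

\begin{proof}
If the $h$th visit occurs at time $k$ and the tracer arrives in the packet
$p\in R^k$, let $J_h=\|x_p-x^k\|+\|u^k-x^k\|$. By Lemma \ref{lem:rounds}, this
visit occurs by time $k_{r+h}$. Lemma \ref{lem:decrease} then gives
\[
\E J_h^2\le\sum_{t<k\le k_{r+h}}\ \sum_{p\in R^k}\frac{s_p}n
\big(\|x_p-x^k\|+\|u^k-x^k\|\big)^2\le\frac8n\sum_{l=0}^h\Delta_{r+l}.
\]
We have $D\le n\sum_{h\le\nu}J_h$. By the Cauchy--Schwarz inequality and
\eqref{eq:cover},
\[
\E D\le n\sum_{h\ge1}\sqrt{\Prob(\nu\ge h)\,\E J_h^2}
\le C\sum_{h\ge1}\theta^h\sum_{l=0}^h\sqrt{\Delta_{r+l}}\le C\epsilon_r.
\]
Next, \eqref{eq:flow} gives
\[
D'\le\sum_{t<k\le k_{r+\nu}}\|\zeta^k\|\le C\sum_{l=0}^\nu\sqrt{\Delta_{r+l}}.
\]
Since \eqref{eq:cover} holds for each starting packet,
$\E[D'\mid X]\le C\epsilon_r$. To get \eqref{eq:tour}, sum the inequalities
\[
f_j(y)\ge\ell_j^{\tau_j}(y)=\ell_j^{\tau_j}(x^{\tau_j})+\langle z_j^t,y-X\rangle
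+\langle z_j^{\tau_j},X-x^{\tau_j}\rangle+\langle z_j^{\tau_j}-z_j^t,y-X\rangle
\]
over $j$, and use $\sum_jz_j^t=n(\bar m-\hat x^t)$.
\end{proof}

Let $Z_r=1+\max\{\|z_j^k\|:j\in V,\ k\le k_r\}$. We shall refer to the following
condition, which says that $(x^*,f(x^*))$ is an extreme point of the epigraph
of $f$.
\begin{itemize}
\item[(Ext)] The point $x^*$ is not the midpoint of a nondegenerate segment on
which $f$ is finite and affine.
\end{itemize}

\begin{lem}\label{lem:limit}
(Limits along quiet rounds) Suppose $t_l\in I_{r_l}$ and
$Z_{r_l}\epsilon_{r_l}\to0$ as $l\to\infty$. Then $\hat x^{t_l}\to x^*$. If
{\rm(Ext)} holds, then also $\sum_{p\in P^{t_l}}s_p\|x_p-x^*\|\to0$.
\end{lem}

\begin{proof}
Write $X_l$, $D_l$ and $D'_l$ for the variables above with $t=t_l$. It suffices
to prove the claims along a subsequence of any given subsequence. By
\eqref{eq:moments}, we may therefore assume that the law of $X_l$ converges
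weakly to a probability measure $\lambda$. The bound on second moments shows
that $\hat x^{t_l}$ converges to the mean $b$ of $\lambda$.

Let $a$ be in the support of $\lambda$. For every $\eta>0$, we have
$\liminf_l\Prob(\|X_l-a\|<\eta)>0$. By Lemma \ref{lem:tour},
$Z_{r_l}(D_l+D_l')\to0$ in probability. So we can select one trajectory for
each $l$ in such a way that
\[
X_l\to a\qquad\text{and}\qquad Z_{r_l}(D_l+D'_l)\to0.
\]
Along these trajectories, $x^{\tau_j}$ and $u^{\tau_j}$ tend to $a$. Hence
\eqref{eq:contact} gives $\liminf_l\ell_j^{\tau_j}(x^{\tau_j})\ge f_j(a)$. This
uses lower semicontinuity and, for $j\in V_2$, the local boundedness of
$\partial f_j$. The last two terms of \eqref{eq:tour} tend to zero, because
$\|z_j^{\tau_j}\|\le Z_{r_l}+D_l'$. We conclude that
\[
f(y)\ge f(a)+n\langle\bar m-b,y-a\rangle\qquad\text{for all }y\in\dom f.
\]

Thus $\lambda$ is supported on the set $Q$ of minimizers of
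$f-n\langle\bar m-b,\cdot\rangle$. This set is closed and convex, so it
contains $b$. That is, $n(\bar m-b)\in\partial f(b)$, which is the optimality
condition for \eqref{eq:primal}. Hence $b=x^*$.

Suppose $\lambda$ is not a point mass. Then some halfspace has measure strictly
between $0$ and $1$. The conditional means of $\lambda$ on this halfspace and
on its complement are distinct points of $Q$, and $x^*$ lies strictly between
them. Since $f$ is affine on $Q$, (Ext) fails. So under (Ext), $X_l\to x^*$ in
probability, and \eqref{eq:moments} gives $\E\|X_l-x^*\|\to0$.
\end{proof}

For the rate, and for the iterates, we use \emph{optimal multipliers}. These
are vectors $z_j^*\in\partial f_j(x^*)$ with $\sum_jz_j^*=n(\bar m-x^*)$. We say
that \emph{Slater's condition} holds if the interiors of the sets $\dom f_j$
have a common point. In that case optimal multipliers exist, because
$\partial f=\sum_j\partial f_j$ \cite[Theorem 23.8]{Roc70}.

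\begin{lem}\label{lem:slater}
Under Slater's condition, $\sup_rZ_r<\infty$.
\end{lem}

\begin{proof}
Choose a closed ball, with center $x^\circ$ and radius $\eta>0$, on which all
$f_j$ are at most some number $B$. Since $\ell_j^k\le f_j$, we have
$\eta\|z_j^k\|\le B-\ell_j^k(x^\circ)$. On the other hand,
\[
\sum_j\ell_j^k(x^\circ)\ge f(x^*)-\Gamma^0
+n\langle\bar m-\hat x^k,x^\circ-x^*\rangle,
\]
and the right side is bounded by \eqref{eq:moments}.
\end{proof}

We can now prove the two theorems.

\begin{thm}\label{thm:sums}
(Convergence of the running sums) Suppose Assumption \ref{assu} holds, and let
$i\in V$.
\begin{enumerate}
\item The ratio $q_i^K=\sigma^K_{i,y}/\sigma^K_{i,s}$ converges to $x^*$ as
$K\to\infty$.
\item Suppose that $L$ bounds the norms of all $z_j^k$ and of some optimal
multipliers $z_j^*$, and that $f_j$ is $L$-Lipschitz for $j\in V_2$. Then
\begin{equation}\label{eq:rate}
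\|q_i^K-x^*\|\le C\big(L\sqrt{\Gamma^0}+\Gamma^0\big)^{1/2}N^{-1/4}
\qquad\text{for }N\ge n,\ K\ge k_N.
\end{equation}
\item If all $f_j$ are zero, then $\|q_i^K-\bar m\|\le C\sqrt{\Gamma^0}/N$ for
$N\ge n$ and $K\ge k_N$.
\end{enumerate}
\end{thm}

The hypothesis of (2) holds whenever all $f_j$ are $L$-Lipschitz. By Lemma
\ref{lem:slater}, it also holds for some $L$ if Slater's condition is satisfied
and $f_j$ is Lipschitz for $j\in V_2$.

\begin{proof}
Let $\mu_r=\max_{k\in I_r}\|\hat x^k-x^*\|$. It suffices to consider
$k_N\le K<k_{N+1}$ with $N\ge n$. Combining \eqref{eq:ratio}, \eqref{eq:flow} and
Lemma \ref{lem:average} gives
\begin{equation}\label{eq:master}
\|q_i^K-x^*\|\le\frac CN\Big(\sqrt{\Gamma^0}+\sum_{k\le K}\|\zeta^k\|
+\sum_{r=1}^{N+1}\mu_r\Big).
\end{equation}
By \eqref{eq:flow} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:growth}
\sum_{k\le k_r}\|\zeta^k\|\le C\sqrt{r\Gamma^0}.
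\end{equation}
So the first two terms in \eqref{eq:master} contribute at most
$C\sqrt{\Gamma^0/N}$.

\textbf{Part (1).} By \eqref{eq:growth}, $Z_r\le Z_0+C\sqrt{r\Gamma^0}$. Together
with \eqref{eq:eps}, this gives $\sum_r(Z_r\epsilon_r)^2/r<\infty$. By
Kronecker's lemma,
\[
\frac1N\sum_{r\le N}(Z_r\epsilon_r)^2\to0.
\]
Fix $\eta>0$. By Lemma \ref{lem:limit}, there is a $\gamma>0$ such that
$\mu_r\le\eta$ whenever $Z_r\epsilon_r\le\gamma$. The rounds with $\mu_r>\eta$
therefore have density zero. The $\mu_r$ are bounded by \eqref{eq:moments}, so
$\frac1N\sum_{r\le N+1}\mu_r\to0$. Now apply \eqref{eq:master}.

\textbf{Part (2).} Let $t\in I_r$. By \eqref{eq:contact} and the hypothesis, for
every $j\in V$,
\[
\ell_j^{\tau_j}(x^{\tau_j})\ge f_j(x^*)+\langle z_j^*,x^{\tau_j}-x^*\rangle
-2L\|x^{\tau_j}-u^{\tau_j}\|.
\]
Summing over $j$ gives
\[
\sum_j\ell_j^{\tau_j}(x^{\tau_j})\ge f(x^*)+n\langle\bar m-x^*,X-x^*\rangle-2LD.
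\]
We insert this into \eqref{eq:tour} with $y=x^*$, and obtain
\[
n\langle\hat x^t-x^*,X-x^*\rangle\le3LD+D'\|X-x^*\|.
\]
Taking expectations and using Lemma \ref{lem:tour} and \eqref{eq:moments}, we
find $\mu_r^2\le C(L+\sqrt{\Gamma^0})\epsilon_r$. By H\"older's inequality and
\eqref{eq:eps},
\[
\sum_{r=1}^{N+1}\mu_r\le C\big(L+\sqrt{\Gamma^0}\big)^{1/2}(\Gamma^0)^{1/4}N^{3/4}.
\]
Then \eqref{eq:master} gives \eqref{eq:rate}.

\textbf{Part (3).} An affine minorant of the zero function is constant. So all
$z_j^k$, $\zeta^k$ and $\mu_r$ vanish, and \eqref{eq:master} is the required
bound.
\end{proof}

\begin{thm}\label{thm:iterates}
(Convergence of the iterates) Suppose Assumption \ref{assu}(1),(2) and Slater's
condition hold. The following are equivalent.
\begin{enumerate}
\item Condition {\rm(Ext)} holds.
\item For every start and every fair schedule,
$\sum_{p\in P^k}s_p\|x_p-x^*\|\to0$.
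\item For every standard start and every fair schedule,
$s_i^k\|x_i^k-x^*\|\to0$ for all $i\in V$.
\end{enumerate}
In particular, if the $f_i$ are finite-valued, then (2) and (3) hold for all
$\bar m\in\R^m$ if and only if $f$ is strictly convex.
\end{thm}

\begin{proof}
By Lemma \ref{lem:slater} and \eqref{eq:eps}, $Z_r\epsilon_r\to0$. So (1)
implies (2) by Lemma \ref{lem:limit}. Clearly (2) implies (3). Now suppose that
$f$ is finite and affine on $\Sigma=[x^*-g,x^*+g]$, where $g\ne0$. We construct
a run that violates (3).

\textbf{Step 1: The start.} Take optimal multipliers $z_j^*$, and let
$\ell_j^0=f_j(x^*)+\langle z_j^*,\cdot-x^*\rangle$. The functions $f_j-\ell_j^0$
are nonnegative. Their sum is affine on $\Sigma$ and vanishes at its midpoint,
so each of them vanishes on $\Sigma$. Fix a node $o$, and put
\[
x_o^0=x^*+g,\qquad x_j^0=x^*-\frac g{n-1}\quad\text{for }j\ne o.
\]
With unit weights, this is a standard start. If $u^k\in\Sigma$ and
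$\ell_i^{k-1}=\ell_i^0$, then $\ell_i^0\le\phi\le f_i$ with equality at $u^k$.
Hence $z_i^*\in\partial\phi(u^k)$, and Operation $C$ returns $x^k=u^k$ and
$\ell_i^k=\ell_i^0$. By induction this happens in every iteration, so the
algorithm only splits and merges packets. It follows that
\begin{equation}\label{eq:linear}
w^k(x^k-x^*)=\sum_{j\in V}\pi_j^k(x_j^0-x^*)
=\Big(\pi_o^k-\frac1{n-1}\sum_{j\ne o}\pi_j^k\Big)g,
\end{equation}
where $\pi_j^k$ is the probability that a tracer started in the initial packet
of node $j$ makes a visit at time $k$.

\textbf{Step 2: The schedule.} Phase $l=1,2,\dots$ consists of $T_l$ sweeps, each
of which activates every node once. At its first activation in a phase, a node
removes all packets that were addressed to it when the phase began. Apart from
these, the edges of $E$ incident to $o$ deliver nothing during the phase. Every
other queue delivers all its packets whenever its receiver is activated. This
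schedule is fair. It describes a node $o$ that is cut off from the network and
is reconnected only between phases.

Between phases, call a tracer \emph{inside} if its packet is addressed to $o$,
and \emph{outside} otherwise. A tracer that begins phase $l$ inside moves onto
an edge of $E$ leaving $o$ with probability at least $1-2^{-T_l}$. It then stays
there, and ends the phase outside. A tracer that begins outside makes at least
one visit in each sweep until it moves onto an edge entering $o$. It then stays
there, and ends the phase inside. By strong connectivity, we can choose $T_l$ so
large that every tracer changes sides in phase $l$ with probability at least
$1-2^{-l-2}$. With probability at least $3/4$, a tracer then changes sides in
every phase.

Let $k$ be the first activation of $o$ in phase $l$. A tracer makes a visit at
time $k$ exactly when it begins that phase inside. So the coefficient of $g$ in
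\eqref{eq:linear} is at least $1/2$ for odd $l$ and at most $-1/2$ for even $l$.
Since $s_o^k=w^k/d_o$ and $x_o^k=x^k$, (3) fails.

For the last assertion, note that any $x\in\R^m$ equals $x^*$ when
$\bar m\in x+\frac1n\partial f(x)$.
\end{proof}

\begin{rem}
(On the oscillating run) In the run above, $x_o$ is constant over the
activations of $o$ in a phase, and is at least $\|g\|/(2n)$ away from $x^*$. If
the $T_l$ grow fast enough, then the ordinary time average of $x_o$ oscillates
too. So the weights in \eqref{eq:ratio} matter. By Remark \ref{rem:start}, the
same run is obtained if each $j\in V_1$ starts with $z_j=0$ and the value
$x_j^0+z_j^*$, as \cite{Pan18c} permits.
\end{rem}

\section{An example attaining the rate}\label{sec:example}

We finish with a run on two nodes that can be computed exactly. It is a wave
that circulates through a long queue and decays very slowly.

\begin{prop}
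Let $G$ be the cycle $1\to2\to1$, let $m=3$, and let $V_1=V$. For every
sufficiently large $N$, there are $2$-Lipschitz convex functions $f_1,f_2$, a
start with $\Gamma^0\le4$, and a fair schedule such that
\[
\|q_1^{k_N}-x^*\|\ge\tfrac12e^{-7}N^{-1/4}.
\]
\end{prop}

\begin{proof}
Identify $\R^3$ with $\mathbb C\times\R$. For an $\eta\in(0,1)$ to be chosen, let
\[
f_1(\xi,t)=\max\{0,\eta|\xi|-t\},\qquad f_2=0.
\]

\textbf{Step 1: The schedule.} Start with $M$ packets on $(1,2)$ and none on
$(2,1)$. All packets, including those on the loops, have weight $w=2/(M+2)$. In
sweep $c=1,2,\dots$, node $2$ receives the oldest packet on $(1,2)$ and computes
the value $b_c$. Node $1$ then receives the packet just sent by node $2$, and
computes the value $a_c$ and the dual variable $z_c$. All weights remain equal to
$w$, and each round ends at most $M+1$ sweeps after the previous one.

Let the initial values be $a_{1-M},\dots,a_0$ on $(1,2)$, and $a_0$ and $b_0$ on
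the loops at nodes $1$ and $2$. The run is then characterized by
\begin{equation}\label{eq:wave}
2b_c=b_{c-1}+a_{c-M},\qquad z_c-z_{c-1}=w(a_{c-1}+b_c-2a_c),\qquad
z_c\in\partial f_1(a_c).
\end{equation}
For $\omega\notin\{0,\frac12,1\}$, the two linear equations have the scalar
solution
\begin{equation}\label{eq:mode}
(a_c,b_c,z_c)=\omega^c\Big(1,\ \frac{\omega^{-M}}{2-\omega^{-1}},\
\Psi_M(\omega)\Big),
\end{equation}
where
\[
\Psi_M(\omega)=\frac w{1-\omega^{-1}}
\Big[\frac{\omega^{-M}}{2-\omega^{-1}}-2+\omega^{-1}\Big].
\]

\textbf{Step 2: The parameters.} As $M\to\infty$, $\Psi_M(e^{s/M})$ converges to
$\psi(s)=2(e^{-s}-1)/s$, locally uniformly on $\mathbb C\setminus\{0\}$. We have
$\psi(2\pi\mathrm i)=0$ and $\psi'(2\pi\mathrm i)=\mathrm i/\pi$. Put
$\kappa=N^{-1/2}$. For large $N$, the equation $\psi(s)=\kappa$ therefore has a
root $s=2\pi\mathrm i-\mathrm i\pi\kappa+O(\kappa^2)$. Taking absolute values in
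$e^{-s}=1+\kappa s/2$ gives $e^{-2\re s}=1+\pi^2\kappa^2+O(\kappa^3)$. Hence
\begin{equation}\label{eq:decay}
-6\kappa^2<\re s<0,
\end{equation}
and $\psi(\re s)$ is close to $-2$. Fix such an $N$. By Hurwitz's theorem, for all
large $M$ there is an $s$ satisfying \eqref{eq:decay} such that
$\omega=e^{s/M}$ and $\rho=|\omega|$ obey
\[
\Psi_M(\omega)=\kappa\qquad\text{and}\qquad\beta:=-\Psi_M(\rho)\in(1,3).
\]
Take such an $M\ge6$, and let $\eta=\sqrt{\kappa/\beta}$.

\textbf{Step 3: The run.} In the complex coordinate, use the solution
\eqref{eq:mode} for $\omega$. In the real coordinate, use $\eta$ times the
solution for $\rho$. Since $\kappa=\beta\eta^2$, this gives
\[
a_c=(\omega^c,\ \eta\rho^c),\qquad
z_c=\beta\eta\rho^c\,\big(\eta\,\omega^c/\rho^c,\ -1\big).
\]
The point $a_c$ lies on the cone $t=\eta|\xi|$, and $0<\beta\eta\rho^c\le1$ for
$c\ge0$. So $z_c\in\partial f_1(a_c)$, and \eqref{eq:wave} holds. We take
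$\ell_1^0=\langle z_0,\cdot\rangle$ and $\ell_2^0=0$, and define $\bar m$ by
\eqref{eq:invariant}.

All values and dual variables tend to zero, while \eqref{eq:invariant} is
preserved. So $\bar m=0$, and hence $x^*=0$. For large $N$ and $M$, all initial
values have norm at most $2$, which gives $\Gamma^0\le4$. During the first $N$
rounds we have $c\le N(M+1)$, so $\rho^c\ge e^{-7}$ by \eqref{eq:decay}. The real
coordinate of $q_1^{k_N}$ is an average of the numbers $\eta\rho^c$, and
$\eta\ge\frac12N^{-1/4}$. The result follows.
\end{proof}

This example starts with packets in transit and uses delayed messages, both of
which Theorem \ref{thm:sums} allows. We do not know whether the exponent $1/4$
can be improved for standard starts.

\end{document}
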